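# How Fast Can a Hierarchy Learn? A Square-Root Law and a Sharp Threshold for Word-of-Mouth Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a directed tree of Bayesian agents that estimate a Gaussian state from noisy copies of one another's estimates. When the root broadcasts everything it knows, the mean-square error decays as $t^{-\beta}$ with $\beta=1/(2^{\delta+1}-1)$, where $\delta$ is the least number of relays between a leaf and the root. We ask how much of this slowdown survives the best broadcast policy, when the agents know the policy, remember every broadcast, and report their exact conditional means. The answer changes abruptly where the prior variance of the signal equals the noise variance. Above this threshold, a root that bluffs with vanishing probability attains the error $t^{-1/2}$, up to logarithms, on every tree. No policy has a larger exponent, even if the agents cooperate. Below the threshold, the best exponent tends to zero with $\delta$, uniformly over trees, and on a path it is of order $2^{-\delta}$.

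## 1. Introduction

An organization that circulates its best assessment gives its members little reason to report anything else. Their reports approach the common view, the differences drown in transmission noise, and the top receives less and less information. Withholding the assessment keeps the reports informative, but leaves their authors ignorant. This paper determines how well both needs can be met at once.

Vives (1993) found that the error of Bayesian agents who learn from noisy actions decays as $t^{-1/3}$, and Vives (1997) showed that the corresponding team solution is also slow. Krishnamurthy and Rojas (2024) obtained the exponent $1/(2^{\delta+1}-1)$ for a chain of $\delta$ relays. Da Col and Rojas (2026), whose model we adopt, established it for trees, vector states, and time-varying regressors. The remedies in the last two papers change the network, give up consistency, or have the agents use an inflated covariance. They leave open whether a given hierarchy of correctly updating agents can learn faster.

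This is a question of information design (Kamenica and Gentzkow, 2011). A committed designer can induce exploration through recommendations that are occasionally unfounded (Kremer et al., 2014; Che and Hörner, 2018), or through an initial period of silence (Koh and Li, 2026). Our policy borrows both devices. On the negative side, Brandl et al. (2026) show that disclosure cannot restore efficient learning in the binary sequential model with tail-regular signals. In these works the designer observes actions or outcomes directly. Here, the information must cross many noisy relays, each of which chooses its own response.

We prove three results for Gaussian noise of a common variance. First, no protocol lets the agents learn with an exponent above $1/2$. Second, when the prior signal-to-noise ratio exceeds one, an explicit policy attains the exponent $1/2$ on every tree. This improves on the cube-root law for one relay, and further relays cost nothing in the exponent. Third, the threshold is sharp: below it, no policy removes the dependence on height.

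The second result is the main one. It uses the thresholding behavior of Bayes rules under spike-and-slab priors (Johnstone and Silverman, 2004) to make the agents forward rare, large reports without attenuation. Rare, large signals also carry information along the designed relay chains of Polyanskiy and Wu (2016).

Sections 2 and 3 fix the notation and the model. Section 4 gives an information inequality and constructs the policy. Section 5 states the rates, Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2. Preliminaries

*Basic notation:* Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the Löwner order. We put $a^\pm=\max\{\pm a,0\}$. The letter $C$ denotes a finite constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

*Random variables:* The standard Gaussian density in any dimension is $\phi$, and $\mathbb E[X;F]=\mathbb E[X1_F]$. We use two standard bounds on mutual information (Cover and Thomas, 2006). If $S$ is Gaussian, and $\mathbf e$ is standard Gaussian and independent of $\mathbf v$, then for any observation $\mathbf y$ and constant $\mathbf b$,
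$$
\mathbb E(S-\mathbb E[S\mid\mathbf y])^2\ge \operatorname{Var}(S)\,e^{-2I(S;\mathbf y)},\qquad I(\mathbf v;\mathbf v+\mathbf e)\le\tfrac12\mathbb E\|\mathbf v-\mathbf b\|^2. \tag{1}
$$

## 3. Problem Formulation

The state is $\mathbf x\sim\mathcal N(\widehat{\mathbf x}_0,\mathbf P_0)$ in $\mathbb R^n$, with $\mathbf P_0\succ\mathbf 0$. The signal in round $t\in\mathbb N$ is $s_t=\mathbf c_t^\top\mathbf x$, where the regressors are known and nonzero.

**Assumption 1** (Persistency of excitation). For some $\bar t\ge0$ and $\underline c,\bar c>0$, and all $t$,
$$\underline c\,\mathbf I\preceq\sum_{\tau=t}^{t+\bar t}\mathbf c_\tau\mathbf c_\tau^\top\preceq\bar c\,\mathbf I .$$

### 3.1 Network Structure

Agents $1,\dots,r$, with $r\ge2$, form a tree directed toward the root $r$. The tree has $N$ leaves, and $\mathcal C_i$ is the set of children of $i$. The shortest path from a leaf to the root has $\delta_r\ge1$ edges.

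In each round, every agent $j\ne r$ issues a scalar report $u_t^j$. Agent $i$ observes
$$\mathbf y_t^i=\mathbf v_t^i+\mathbf e_t^i,$$
where $\mathbf v_t^i=s_t$ at a leaf and $\mathbf v_t^i=(u_t^j)_{j\in\mathcal C_i}$ otherwise. We denote by $z_t^j$ the noisy copy of $u_t^j$ received by the parent of $j$.

**Assumption 2** (Noise). The noise components are independent across edges and rounds, independent of $\mathbf x$, and distributed as $\mathcal N(0,\sigma_e^2)$.

The *prior signal-to-noise ratio* of round $t$ is
$$\gamma_t=\mathbf c_t^\top\mathbf P_0\mathbf c_t/\sigma_e^2 .$$
A change of coordinates and units preserves Assumption 1 and all rates. We therefore take $\widehat{\mathbf x}_0=\mathbf 0$, $\mathbf P_0=\mathbf I$, and $\sigma_e=1$, so that $\gamma_t=\|\mathbf c_t\|^2\le\bar c$.

### 3.2 Word-of-Mouth Estimation

The information $\mathcal R_t$ of the root is generated by $\mathbf y_1^r,\dots,\mathbf y_t^r$ and an independent random seed. A *policy* specifies an $\mathcal R_t$-measurable message $\mathbf m_t$, broadcast at the end of round $t$. The policy is commonly known. As in Da Col and Rojas (2026), the other agents retain the broadcast history $\mathcal H_t=\sigma(\mathbf m_1,\dots,\mathbf m_t)$ and discard their private histories. Each reports its minimum mean-square error estimate,
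$$u_t^i=\mathbb E[s_t\mid\mathcal H_{t-1},\mathbf y_t^i]. \tag{2}$$

A round is thus determined by the *public belief* $\pi$, the law of $s_t$ given $\mathcal H_{t-1}$. Within one round we omit $t$ and write $u^i=f_i(\mathbf y^i)$, where
$$f_i(\mathbf y)=\frac{\mathbb E_\pi[s\,\phi(\mathbf y-\mathbf v^i)]}{\mathbb E_\pi[\phi(\mathbf y-\mathbf v^i)]}. \tag{3}$$
With these responses held fixed, $\mathbb P_s$ is the law of the round given the signal $s$, and $\mathbb P_\rho=\int\mathbb P_s\,\rho(ds)$ for any measure $\rho$. Translating or reflecting $\pi$ translates or reflects all reports.

We use two facts from Da Col and Rojas (2026), with their normalization parameter equal to one. If $\pi$ is Gaussian with variance $q\le\bar c$, then $\mathbf y^r$ is equivalent to an observation of $s$ in Gaussian noise of variance
$$\varphi(q)\asymp q^{-(2^{\delta_r+1}-2)}. \tag{4}$$
Under full disclosure, the error is of order $t^{-\beta}$, with $\beta=1/(2^{\delta_r+1}-1)$.

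### 3.3 Problem Statement

Let $\widehat{\mathbf x}_t=\mathbb E[\mathbf x\mid\mathcal H_t]$ and $D_t=\mathbb E\|\mathbf x-\widehat{\mathbf x}_t\|^2$. Every agent can compute $\widehat{\mathbf x}_t$, so $D_t$ bounds the error throughout the network. We seek the optimal exponent
$$\beta^\star=\sup\{b\ge0:\ \text{some policy has } D_t=O(t^{-b})\}.$$
A single policy must perform well at all times. In particular, the root cannot stay silent until a known deadline, and it cannot take back what it has disclosed.

## 4. Structural Results

### 4.1 An Information Inequality

Let $S$ be the sum of the leaves' observation noises in one round. The Fisher information of the root's observation is
$$J(s)=\mathbb E_s\big[(\mathbb E_s[S\mid\mathbf y^r])^2\big].$$
We write $J_t$ for this function in round $t$. It is determined by $\mathcal H_{t-1}$.

**Proposition 1.** *Let Assumption 2 hold, and let each report $u_t^i$ be any measurable function of the broadcast history and $\mathbf y_t^i$.*

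*(i) For all $s,b\in\mathbb R$, $\ J(s)\le N\sum_{j\in\mathcal C_r}\mathbb E_s(u^j-b)^2$.*

*(ii) Let $\tau$ be a bounded $(\mathcal R_t)$-stopping time, $\widehat{\mathbf x}$ an $\mathcal R_\tau$-measurable estimate, and $\boldsymbol\xi$ a unit vector. For all $a,R>0$,*
$$
\mathbb P(\|\widehat{\mathbf x}-\mathbf x\|\le a,\ \|\mathbf x\|\le R)\le a\,(2+\sqrt{\mathcal I}),\qquad
\mathcal I=\mathbb E\Big[\sum_{t\le\tau}(\boldsymbol\xi^\top\mathbf c_t)^2J_t(s_t);\ \|\mathbf x\|\le R+1\Big].
$$

Part (i) is an instance of the bound of Barnes and Özgür (2021). Part (ii) is a stopped version, in probability, of the van Trees inequality (Gill and Levit, 1995).

### 4.2 The Bluffing Policy

For $t\ge2$, let
$$L_t=\sqrt{\log t},\qquad \epsilon_t=e^{-L_t^2/2}=t^{-1/2},\qquad \lambda_t=\epsilon_tL_t^{1-n}.$$
The policy has one parameter, a large integer $t_0$.

1. *Silence.* No message is sent before the end of round $t_0$. The root's posterior is then $\mathcal N(\widetilde{\mathbf x},\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ deterministic. Let $g$ be the density of $\widetilde{\mathbf x}\sim\mathcal N(\mathbf 0,\mathbf I-\boldsymbol\Sigma)$.
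2. *Lottery.* The root privately draws one uniform variable $U\in[0,1]$. It *bluffs* in round $t\ge t_0$ on the event $B_t=\{Ug(\widetilde{\mathbf x})\le\lambda_t\}$. These events decrease with $t$.
3. *Broadcast.* On $B_t^c$, the root sends the record $(\widetilde{\mathbf x},\mathbf y_t^r,1_{B_{t-1}})$. On $B_t$, it sends a fresh draw from the conditional law of that record given $\mathcal H_{t-1}$ and $B_t^c$.

A bluffing root imitates a sincere one exactly, including its occasional admission of past bluffing. Consequently, no amount of history reveals whether the root is bluffing now.

**Proposition 2.** *For $t\ge t_0$, the history $\mathcal H_t$ is independent of $B_t$, and*
$$\mathbb P(\mathbf x\in\cdot\mid\mathcal H_t)=\mathbb P(B_t^c)\,\rho_t+\nu_t .$$
*Here $\rho_t$ is the law of $\mathbf x$ given $\mathcal H_t$ and $B_t^c$, and $\nu_t$ is the deterministic measure with density $\min\{\lambda_t,g\}*\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.*

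The public belief therefore consists of a narrow *spike* $\rho_t$ and a low, wide *slab* $\nu_t$.

## 5. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. We begin with a limit that does not depend on the agents being Bayesian.

**Theorem 1.** *For any policy and any reports as in Proposition 1, the mean-square error $D_t^r$ of the root satisfies*
$$D_t^r\Big(1+\sum_{\tau\le t}\sum_{j\in\mathcal C_r}\mathbb E(u_\tau^j-s_\tau)^2\Big)\gtrsim1. \tag{5}$$
*In particular, under (2), $\sum_{\tau=0}^tD_\tau\gtrsim\sqrt t$ and $\beta^\star\le1/2$.*

By (5), any protocol that gives the root an error of order $t^{-1}$, such as covariance inflation, keeps the time-averaged error of the reports away from zero.

The next lemma is the core of the paper. It shows that a slab of height $\epsilon$ keeps the effective noise variance at $\epsilon^{-1}$, up to logarithms, however many relays there are.

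**Lemma 1.** *There is $\varsigma\in(0,1)$, depending only on the tree, with the following property. Fix $\Gamma\ge1$, let $L$ be large, and put $\epsilon=e^{-L^2/2}$. Suppose that the public belief is $\pi(ds)=w\rho(ds)+\epsilon h(s)\,ds$, where*

*(i) $\rho$ is a probability measure with mean zero, variance $q\ge\epsilon$, and $\int e^{s^2/\varsigma^2}d\rho\le\epsilon^{-2}$;*

*(ii) $0\le h\le\Gamma$, $\ h\ge1/\Gamma$ on $[L-1,L]$, and $\int_{|s|>\Gamma L}s^2h(s)\,ds\le\epsilon^3$.*

*Then, with a constant and a threshold on $L$ that depend only on the tree and $\Gamma$,*
$$\operatorname{Var}_\rho\big(\mathbb E_\rho[s\mid\mathbf y^r]\big)\gtrsim\epsilon L^{-5}q^2. \tag{6}$$

Under such a belief, a leaf repeats the common view unless its observation departs from it by about $L$. It then attributes the departure to a bluff and reports, in essence, what it saw. The report is large enough for its parent to reach the same conclusion, and so on up the tree. These alarms occur with probability roughly $\epsilon$, and their frequency depends on the signal. A sincere root knows that they are false alarms and learns from their frequency.

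After $t$ rounds, the root's error is roughly $1/(t\epsilon)$, while the slab costs the public roughly $\epsilon$. The two balance at $\epsilon=t^{-1/2}$.

**Theorem 2.** *Suppose that, for some $\gamma>1$, Assumption 1 remains valid when the sum is restricted to rounds with $\gamma_\tau\ge\gamma$. On every tree, the bluffing policy with sufficiently large $t_0$ satisfies*
$$D_t=O\big(t^{-1/2}\log^{5/2}t\big).$$
*Hence $\beta^\star=1/2$.*

The condition $\gamma>1$ lets the slab fit under the prior, whose density at distance $L$ is of order $\epsilon^{1/\gamma}$. For $\gamma<1$, even large reports are attenuated at every relay.

**Lemma 2.** *Let $0<\gamma<1$ and $M<\infty$. Suppose that $\pi$ has mean zero, variance $q$, and $\int e^{s^2/(2\gamma)}d\pi\le M$. Then $\int_{|s|\le M}J\,d\pi\lesssim q^\alpha$, uniformly over such $\pi$,*

*(i) on any tree, for every $0<\alpha<(1-\sqrt\gamma)^2\delta_r$;*

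*(ii) on a path, for $\alpha=2^{\delta_r}/C_\gamma$, where $C_\gamma$ depends only on $\gamma$.*

**Theorem 3.** *Suppose that there are $\gamma\in(0,1)$ and a unit vector $\boldsymbol\xi$ such that $\boldsymbol\xi^\top\mathbf c_t=0$ whenever $\gamma_t>\gamma$. On every tree,*
$$\beta^\star\le\frac1{1+(1-\sqrt\gamma)^2\delta_r}.$$
*On a path, $2^{-\delta_r-1}\le\beta^\star\le C'_\gamma\,2^{-\delta_r}$, where $C'_\gamma$ depends only on $\gamma$.*

For periodic regressors, these theorems cover every case but the critical one. Let $\gamma^\star$ be the largest $\gamma$ for which $\{\mathbf c_t:\gamma_t\ge\gamma\}$ spans $\mathbb R^n$. Theorem 2 applies if $\gamma^\star>1$. Theorem 3 applies if $\gamma^\star<1$, because the regressors with $\gamma_t>\gamma^\star$ lie in a hyperplane.

**Remark 1** (Linear policies). Suppose that the messages are jointly Gaussian with $\mathbf x$, as with deterministic delays, linear compression, or added Gaussian noise. Then $J_t=1/\varphi(q_t)$ with $q_t\le\bar cD_{t-1}$. Proposition 1(ii) and (4) give $D_T(1+\sum_{t<T}D_t^{1/\beta-1})\gtrsim1$, so the exponent is at most $\beta$. As in Witsenhausen (1968), any improvement requires a nonlinear strategy.

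## 6. Examples

### 6.1 Results

Da Col and Rojas (2026) simulate $\mathbf P_0=\operatorname{diag}(2,1)$ and $\mathbf c_t=[\cos t,\ 2\sin t]^\top$ with unit noise variances. Here $2\le\gamma_t\le4$, so Theorem 2 applies to the Gaussian version of their example. The exponents compare as follows.

| $\delta_r$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Full disclosure, or best linear policy | 1/3 | 1/7 | 1/15 | 1/2047 |
| Bluffing policy (optimal) | 1/2 | 1/2 | 1/2 | 1/2 |

If $\mathbf P_0$ is divided by five, then $\gamma_t\le4/5$ and Theorem 3 applies. A sufficiently tall hierarchy that starts with a more accurate prior thus has a smaller optimal exponent.

### 6.2 Discussion

The results concern exponents. The constants and the length of the silent phase depend on the tree, and our estimates of them are very large for tall trees. We claim no gain over short horizons.

The root must be able to commit to its policy, but the agents are never misspecified: they assign the correct probability to a bluff, and their reports are optimal. The equality of the noise variances is used in Lemma 1, where it aligns the alarm thresholds of successive agents.

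## 7. Conclusions

When the prior is more diffuse than the noise, the dependence of the learning exponent on height is a consequence of the broadcast policy. A suitable policy removes it and attains the optimal exponent $1/2$. When the prior is more concentrated than the noise, the dependence on height is unavoidable. The critical case, unequal noise variances, the exact logarithmic factor, and the order of $\beta^\star$ on branching trees below the threshold remain open.

## Appendix

### Proof of Proposition 1

(i) Under $\mathbb P_s$, we have $S\sim\mathcal N(0,N)$ and $I(S;\mathbf y^r)\le I(\mathbf v^r;\mathbf y^r)$. The first bound in (1) gives
$$J(s)\le N(1-e^{-2I(S;\mathbf y^r)})\le2N\,I(\mathbf v^r;\mathbf y^r),$$
and the second bound finishes the proof.

(ii) Let $\tau\le T$. Condition on the seed, the relay noises, and the leaves' observations up to time $T$. These determine $\widehat{\mathbf x}$. The conditional law of $\mathbf x$ is Gaussian, and its log-density has gradient $-\mathbf x+\sum_{t\le T}\mathbf c_tS_t$.

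Let $\chi(\mathbf x)=\min\{1,(R+1-\|\mathbf x\|)^+\}$, let $\psi(v)$ be $v/a$ clipped to $[-1,1]$, and put $F=\chi(\mathbf x)\psi(\boldsymbol\xi^\top(\widehat{\mathbf x}-\mathbf x))$. Integration by parts in the direction $\boldsymbol\xi$ gives
$$
\frac1a\,\mathbb P(\|\widehat{\mathbf x}-\mathbf x\|\le a,\ \|\mathbf x\|\le R)\le\mathbb E[\chi\psi']\le2+\mathbb E\Big[F\sum_{t\le T}\boldsymbol\xi^\top\mathbf c_t\,S_t\Big].
$$
Let $\mathcal G_t=\sigma(\mathbf x)\vee\mathcal R_t$ and $\bar S_t=\mathbb E[S_t\mid\mathcal G_t]$. The root's later observations are functions of $\mathcal G_t$ and later noises, so $\mathbb E[S_t\mid\mathcal G_T]=\bar S_t$. The $\bar S_t$ are martingale differences with conditional variances $J_t(s_t)$. Since $F$ is $\mathcal G_\tau$-measurable, the last expectation equals $\mathbb E[F\sum_{t\le\tau}\boldsymbol\xi^\top\mathbf c_t\bar S_t]$. As $|F|\le1_{\{\|\mathbf x\|\le R+1\}}$, Cauchy–Schwarz bounds it by $\sqrt{\mathcal I}$. ∎

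### Proof of Proposition 2

We show by induction that, conditionally on any value of $(\mathbf x,\widetilde{\mathbf x},U)$ in $B_t$, the history up to time $t$ has its unconditional law.

The history up to time $t-1$ has this property on $B_t$, because $B_t\subseteq B_{t-1}$ or, for $t=t_0$, because it is deterministic. It therefore also has its unconditional law given $B_t^c$. By construction, the conditional law of $\mathbf m_t$ given that history is the same in both cases. This completes the induction.

It follows that $\mathbb P(\mathbf x\in\cdot,\ B_t\mid\mathcal H_t)=\mathbb P(\mathbf x\in\cdot,\ B_t)$. On $B_t$, the variable $\widetilde{\mathbf x}$ has subprobability density $\min\{\lambda_t,g\}$. Since $\mathbf x-\widetilde{\mathbf x}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $(\widetilde{\mathbf x},U)$, this measure is $\nu_t$. ∎

### Proof of Theorem 1

Apply Proposition 1(ii) to the root's estimate, with $\tau=t$, $a=2\sqrt{D_t^r}$, and $R$ such that $\mathbb P(\|\mathbf x\|>R)\le1/4$. The probability on the left is at least $1/2$. Part (i) with $b=s$ then gives (5).

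Under (2), $D_t^r\le D_t$ and $\mathbb E(u_\tau^j-s_\tau)^2\le\bar cD_{\tau-1}$. Thus $A_t=\sum_{\tau=0}^tD_\tau\ge n$ satisfies $A_t^2-A_{t-1}^2\ge2D_tA_{t-1}\gtrsim1$. ∎

### Proof of Lemma 1

Put
$$\theta=2^{-r-1},\qquad a=1/(4r),\qquad\kappa=a^2/10 .$$
Write $\mathbb P_h=\epsilon\int\mathbb P_s\,h(s)\,ds$, so that $\mathbb P_\pi=w\mathbb P_\rho+\mathbb P_h$. We regard $s$ as carrying a label, spike or slab. By (ii), $\mathbb P_h$ has mass $O(\epsilon L)$, $\mathbb E_hs^2\lesssim\epsilon L^3$, and $w\ge1/2$. By Cauchy–Schwarz, every square-integrable function $X$ of $\mathbf y^r$ satisfies
$$\operatorname{Var}_\rho(\mathbb E_\rho[s\mid\mathbf y^r])\ge(\mathbb E_\rho[sX])^2/\mathbb E_\rho X^2. \tag{7}$$

**The case $q\ge\epsilon^\theta$.** Let $q^j=\mathbb E_\pi(u^j)^2$. If $i\neq r$ is the parent of $j$, then $\mathbb E_\pi[u^iz^j]=\mathbb E_\pi[sz^j]=q^j$, whence $q^i\ge(q^j)^2/(1+q^j)$. The same bound holds at a leaf, with $\mathbb E_\pi s^2\ge q/2$ in place of $q^j$. A child $j$ of the root therefore has $q^j\gtrsim\epsilon^{1/4}$. Moreover,
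$$w\,\mathbb E_\rho[sz^j]=q^j-\mathbb E_h[su^j]\ge q^j-(C\epsilon L^3q^j)^{1/2}\ge q^j/2,$$
and $\mathbb E_\rho(z^j)^2\le2q^j+1$. So (7) gives a lower bound of order $\epsilon^{1/2}$. Since (i) and Jensen's inequality imply $q\le L^2$, this proves (6).

**The case $q<\epsilon^\theta$.** Call a quantity *negligible* if it is $O(\epsilon^{1+\eta})$ for some $\eta>0$ depending only on the tree. A number $\omega\in(0,\theta/4]$ will be fixed in Step 5, and none of the exponents $\eta$ depends on it. Set $\zeta=\omega/(13N)$ and $\varsigma=\zeta/3$. By (i),
$$\int_{|s|>\zeta L}(1+s^2)\,d\rho\le\epsilon^{10}. \tag{8}$$

Let $Y$ be the sum of the leaves' observations. The likelihood ratio of the round's observations under $\mathbb P_s$ and $\mathbb P_0$ is $\Lambda_s=e^{sY-Ns^2/2}$. For $|s|\le\zeta L$, the event $|Y|>5NL$ has $\mathbb P_s$-probability at most $2\epsilon^{16}$. Outside this event,
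$$|\Lambda_s-1|\le6NL|s|e^{6N\zeta L^2}\le\epsilon^{-\omega}|s|.$$
Integrate against $\rho$, using (8) and $\int s\,d\rho=0$. For every function $X$ of the observations with $|X|\le1$, we obtain
$$
\begin{aligned}
|\mathbb E_\rho X-\mathbb E_0X|&\le\epsilon^{\theta/4}\,\mathbb E_0|X|+\epsilon^9,\\
\mathbb E_\rho|sX|&\le2\epsilon^{\theta/2}\,\mathbb E_0|X|+\epsilon^9,\\
|\mathbb E_\rho[sX]|&\le\epsilon^{-\omega}q\,\mathbb E_0|X|+\epsilon^9 .
\end{aligned}\tag{9}
$$

*Step 1: Small observations produce small reports.* Let $p_s^i(\mathbf y)=\mathbb E_s\phi(\mathbf y-\mathbf v^i)$ be the density of $\mathbf y^i$ under $\mathbb P_s$. Define $p_h^i$ likewise, so that $p_h^i\lesssim\epsilon L$. We claim that, for $i\ne r$,
$$|f_i(\mathbf y)|\lesssim\epsilon^{\theta/2}+L\,p_h^i(\mathbf y)/\phi(\mathbf y),\qquad\|\mathbf y\|\le L+1. \tag{10}$$

Call $i$ *quiet* if $|u^i|\le1/L$. By (10), $i$ is quiet whenever $\|\mathbf y^i\|\le L-1$. An agent with quiet children is then quiet unless its noise has norm above $L-2$. Summing over the leaves $\ell$,
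$$\mathbb P_s(\text{some reporting agent is not quiet})\le\sum_\ell\mathbb P_s(|y^\ell|>L-1)+C\epsilon e^{3L}. \tag{11}$$
For $s=0$, the right side is at most $\epsilon e^{4L}$.

We prove (10) from the leaves upward. On $\|\mathbf y\|\le L+1$, we have $p_0^i(\mathbf y)\gtrsim\phi(\mathbf y)\ge\epsilon^2$. This is clear at a leaf. Otherwise, (11) applied below $i$ shows that all children are quiet with $\mathbb P_0$-probability at least $1/2$, and on that event $\phi(\mathbf y-\mathbf v^i)\asymp\phi(\mathbf y)$.

The first two bounds in (9) apply to $X=\phi(\mathbf y-\mathbf v^i)$. At a leaf, they follow in the same way from $\phi(y-s)/\phi(y)=e^{sy-s^2/2}$. The denominator in (3) is thus at least $p_0^i/4$. The numerator is at most $2\epsilon^{\theta/2}p_0^i+\Gamma Lp_h^i+2\epsilon^4$ in absolute value. This proves (10).

*Step 2: Alarms keep their sign.* Let $\Omega_-$ be the event that some leaf has $y^\ell<-(1-\kappa)L$, or that $s$ is negative and drawn from the slab. Let $\Omega_+$ be its mirror image. By (9), $\mathbb P_\pi(\Omega_\pm)\lesssim\epsilon^{1-2\kappa}$. We claim that, for every coordinate $y$ of every $\mathbf y^i$,
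$$\mathbb P_\pi(\Omega_-,\ y\ge2aL)\quad\text{and, for }i\ne r,\quad\mathbb P_\pi(\Omega_-,\ u^i\ge1)\quad\text{are negligible}, \tag{12}$$
as are their mirror images. We argue for both signs together, from the leaves upward.

Consider the first event at a leaf. Under the slab, it requires a noise of at least $2aL$, or two leaf noises that differ by at least $L$. Both are negligible under $\mathbb P_h$. Under the spike, it requires deviations at two distinct leaves. These have $\mathbb P_0$-probability $O(\epsilon^{1-2\kappa+4a^2})$, and (9) applies.

At any other agent, $y=z^j$ for a child $j$. Either $u^j\ge1$, which is covered by induction, or a noise independent of $\Omega_-$ exceeds $aL$. The latter contributes $O(\epsilon^{1-2\kappa+a^2})$.

For the second event, $u^i\ge1$ forces $\|\mathbf y^i\|>L-1$, so some coordinate has $|y|\ge2aL$. The positive sign has just been treated. For $F=\{u^i\ge1,\ y\le-2aL\}$, the definition of $u^i$ as a conditional mean gives
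$$\mathbb P_\pi(F)\le\mathbb E_\pi[u^i;F]=\mathbb E_\pi[s;F]\le\mathbb E_\rho[|s|;F]+\Gamma L\,\mathbb P_\pi(\Omega_+,\ y\le-2aL)+\epsilon^4 .$$
The first term is negligible by (9) and (11). The second is negligible by the mirror image of the first claim. This proves (12).

*Step 3: False alarms are rare.* We prove the following bounds for every $i\ne r$ and $b\ge0$, together with their mirror images:
$$\mathbb P_0(|u^i|\ge aL)\lesssim\epsilon/L, \tag{13}$$
$$\mathbb P_0(z^i\ge L+1)\lesssim\epsilon/L, \tag{14}$$
$$\mathbb E_\pi[1+|s-L|;\ aL\le u^i\le L+b]\lesssim(1+b)^3\epsilon, \tag{15}$$
$$\mathbb E_h[1+|s-L|;\ 2aL\le z^i\le L+2]\lesssim\epsilon. \tag{16}$$
The lower bound on $h$ is not used here, so one sign suffices. We show that (13) implies the other bounds at the same agent, and then prove (13) from the bounds at the children.

*Proof of (14).* If $i$ is quiet, the noise must be at least $L$, which has probability $O(\epsilon/L)$. If $1/L<|u^i|<aL$, the noise must exceed $L/2$, and this case is negligible by (11). The remaining case is (13).

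*Proof of (15).* Let $F$ be the event in (15) and $d=s-L-b$. Then $\mathbb E_\pi[d;F]=\mathbb E_\pi[u^i-L-b;F]\le0$. Since $1+|d|\le2d+5(1+d^-)1_{\{d\le1\}}$,
$$\mathbb E_\pi[1+|d|;F]\le5\,\mathbb E_\pi[1+d^-;\ F,\ d\le1].$$
On the right, the spike contributes $O((L+b)\epsilon/L)$, by (9) and (13). The negative half of the slab contributes $O((1+b)\epsilon)$, by (12) and (ii). For $0\le s\le L-1$, (11) gives $\mathbb P_s(F)\lesssim e^{-(L-1-s)^2/2}+\epsilon e^{3L}$. Hence the positive half contributes at most
$$\Gamma\epsilon\int_0^{L+b+1}(1+d^-)\,\mathbb P_s(F)\,ds\lesssim(1+b)^2\epsilon .$$
Finally, $1+|s-L|\le(1+b)(1+|d|)$.

*Proof of (16).* Write $z^i=u^i+e$. On $u^i\ge aL$, condition on $e$ and use (15) with $b=2+|e|$. Otherwise $e>aL$, which contributes $O(L^2\epsilon^{1+a^2})$.

*Proof of (13).* The event requires $\|\mathbf y^i\|>L-1$. By induction, some child has $|u^j|\ge aL$ with probability $O(\epsilon/L)$. If none does, but some child is not quiet, then $\|\mathbf e^i\|\ge L/2$. This case is negligible by (11).

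It remains to treat a leaf, or an agent whose children are all quiet. The conditional probability of $\|\mathbf y^i\|>L+1$ is then at most $\epsilon e^{-L/2}$. Inside that ball, the conditional density is $O(\phi)$. We must therefore bound $\int_O\phi$, where
$$O=\{\mathbf y\in\mathbb R^k:\ L-1\le\|\mathbf y\|\le L+1,\ |f_i(\mathbf y)|\ge aL\}$$
and $k$ is the dimension of $\mathbf y^i$. By (10), $\phi\lesssim p_h^i$ on $O$.

For a unit vector $\mathbf n$, the Gaussian density satisfies $\phi(\mathbf y+v\mathbf n)+\phi(\mathbf y-v\mathbf n)\ge2e^{-v^2/2}\phi(\mathbf y)$. So does $p_h^i$, which is a mixture of translates of $\phi$. If the ray in the direction $\mathbf n$ first meets $O$ at radius $v_*$, then
$$
\int_{v_*}^\infty\phi(v\mathbf n)v^{k-1}dv\lesssim L^{k-2}\phi(v_*\mathbf n)\lesssim L^{k-2}p_h^i(v_*\mathbf n)\lesssim\frac1L\int_{L-2}^{L+2}p_h^i(v\mathbf n)v^{k-1}dv .
$$
Integrating over directions gives
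$$\int_O\phi\lesssim L^{-1}\,\mathbb P_h(L-2\le\|\mathbf y^i\|\le L+2).$$
The last measure is $O(\epsilon)$. At a leaf, this holds because $p_h^i\le\Gamma\epsilon$. Otherwise, some child has $2aL\le|z^j|\le L+2$, and (16) applies to that child. This proves (13).

*Step 4: An alarm reaches the root with constant probability.* Fix a leaf $\ell$. Let $\mathcal Y$ be the event that
$$L+L^{-1}\log L\le y^\ell\le L+1,\qquad|y^{\ell'}|\le L-1\ \text{ for every other leaf }\ell'.$$
We claim that every $i\ne r$ on the path from $\ell$ to the root satisfies $|u^i-L|\le C$ with conditional probability at least $1/C$, given any leaf observations in $\mathcal Y$.

At the leaf, $\phi(y^\ell)\le\epsilon/L$. By (9) and (ii),
$$|f_\ell(y^\ell)-L|\le\frac{\int|s-L|\,\phi(y^\ell-s)\,d\pi}{\int\phi(y^\ell-s)\,d\pi}\lesssim\frac{L\phi(y^\ell)+\epsilon}{\epsilon}\lesssim1 .$$

Suppose that the claim holds for $j$, and let $i$ be its parent. Given the leaf observations, the other children of $i$ are all quiet with probability at least $1/2$, independently of $u^j$. The conditional density of $\mathbf y^i$ is therefore bounded below on the box
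$$\mathcal B=\{z^j\in[L+1,L+2],\ \ |z^{j'}|\le1\text{ for }j'\in\mathcal C_i\setminus\{j\}\}.$$
For $s\in[L-1,L]$, we have $\mathbb P_s(\mathcal Y)\gtrsim1$ and $h(s)\ge1/\Gamma$. Hence the $\mathbb P_\pi$-density of $\mathbf y^i$ is at least $\epsilon/C$ on $\mathcal B$. If $i\ne r$, then (9), (14), and (16) give
$$\epsilon\int_{\mathcal B}|f_i(\mathbf y)-L|\,d\mathbf y\lesssim\mathbb E_\pi\big[|s-L|;\ z^j\in[L+1,L+2]\big]\lesssim\epsilon .$$
Thus $|f_i-L|\le C$ on at least half of $\mathcal B$, which proves the claim for $i$.

Now let $j$ be the child of the root on this path, and put
$$A=\{z^j\ge L+1\},\qquad K=\{Y\ge L/2\}.$$
The Gaussian tail estimate gives $\mathbb P_0(\mathcal Y\cap K)\gtrsim\epsilon/L^2$. By the claim, (14), and (9),
$$\mathbb P_0(A\cap K)\gtrsim\epsilon/L^2,\qquad\mathbb P_0(A)+\mathbb P_\rho(A)\lesssim\epsilon/L. \tag{17}$$

*Step 5: The alarm is correlated with the signal.* Let $G$ be the conditional probability of $A$ given the leaves' observations. Let $G_0$ be the probability of $A$ when every leaf's report is replaced by zero. Neither depends on $s$. Write
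$$G=G_0+G1_K+X,\qquad X=(G-G_0)1_{K^c}-G_01_K .$$
We first show that $\mathbb E_0|X|$ is negligible.

On $Q=\{\max_\ell|y^\ell|\le(1-\kappa)L\}$, (10) bounds every leaf's report by $\epsilon^{\eta'}$, where $\eta'=\min\{\theta/3,\kappa\}$. The joint density of the noisy copies of these reports is then $(1+O(L\epsilon^{\eta'}))\phi$ on the ball of radius $5L$. Hence
$$|G-G_0|\lesssim L\epsilon^{\eta'}G_0+\epsilon^9\quad\text{on }Q .$$
Since $\mathbb P_0(Q)\ge1/2$, this and (17) imply $G_0\lesssim\epsilon$. Therefore the first two terms in
$$\mathbb E_0|X|\le\mathbb E_0[|G-G_0|;Q]+G_0\,\mathbb P_0(Q^c\cup K)+\mathbb P_0(A\cap Q^c\cap K^c)$$
are negligible. In the third term, the part where some $y^\ell<-(1-\kappa)L$ is negligible by (12) and (9). If instead some $y^\ell>(1-\kappa)L$ while $Y<L/2$, the other leaves' observations sum to less than $-L/3$. This has probability $O(\epsilon^{1-2\kappa+1/(9N)})$, which is negligible.

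Thus $\mathbb E_0|X|\lesssim\epsilon^{1+\eta}$ for some $\eta>0$ depending only on the tree. Fix $\omega=\min\{\eta/2,\theta/4\}$. By (9),
$$|\mathbb E_\rho[sX]|\lesssim\epsilon^{1+\eta/2}q+\epsilon^9 .$$

On $K$ and for $|s|\le\zeta L$, we have $Y-Ns/2\ge1$, so that $s(\Lambda_s-1)\ge s^2/(1+|s|)\ge s^2/L$. As $\rho$ has mean zero, (8) gives
$$\mathbb E_\rho[sG1_K]=\int s\,\mathbb E_0[G1_K(\Lambda_s-1)]\,d\rho\ge\mathbb P_0(A\cap K)\,\frac{q-\epsilon^{10}}L-\epsilon^{10}.$$
The constant $G_0$ is uncorrelated with $s$. Using (17) and $q\ge\epsilon$, we conclude that $\mathbb E_\rho[s;A]\gtrsim\epsilon L^{-3}q$. Applying (7) to $1_A$, with $\mathbb P_\rho(A)\lesssim\epsilon/L$, proves (6). ∎

### Proof of Theorem 2

Call round $t$ *strong* if $\gamma_t\ge\gamma$. Choose $\sigma>0$ such that
$$16\sigma^2\bar c\le\varsigma^2,\qquad(1-3\sigma^2)\sqrt\gamma\ge1 .$$
After the silent phase, $\boldsymbol\Sigma^{-1}=\mathbf I+\sum_{t\le t_0}\mathbf c_t\mathbf c_t^\top/\varphi(\gamma_t)$. By (4) and the excitation of the strong rounds, all large $t_0$ give $\boldsymbol\Sigma\preceq\sigma^2\mathbf I$. Then $g\le2^{n/2}\phi$, so we may also assume $\mathbb P(B_{t_0})\le1/2$. Below, $t$ is large, and we omit it from $L,\epsilon,\lambda$.

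*The slab.* The density of $\nu_t$ is at most $\min\{\lambda,\phi\}$. Also, $g\le\lambda$ outside the ball of radius $3L/2$, and $\lambda_t-\lambda_{t+1}\lesssim\lambda/t$. Splitting the integrals at radius $2L$ gives
$$\int(1+\|\mathbf x\|^2)\,d\nu_t\lesssim\epsilon L^3,\qquad\mathbb P(B_t\setminus B_{t+1})\lesssim\epsilon L/t. \tag{18}$$
In the same way, the marginal of $\nu_t$ along any unit vector has density $O(\lambda L^{n-1})=O(\epsilon)$.

Conversely, $g\gtrsim\epsilon^{1-\sigma^2}$, and hence $g\ge\lambda$, on the ball of radius $(1-\sigma^2)L$. The density of $\nu_t$ is therefore at least $\lambda/2$ on the ball of radius $(1-2\sigma^2)L$. Every such marginal thus has density at least $\epsilon/C$ within distance $(1-3\sigma^2)L$ of the origin.

*One strong round.* Let round $t+1$ be strong, and put $\mathbf c=\mathbf c_{t+1}$. Let $\boldsymbol\mu_t$ be the mean of $\rho_t$, and $\bar s=\mathbf c^\top\boldsymbol\mu_t$. Let $\rho$ and $\epsilon h(s)\,ds$ be the images of $\rho_t$ and $\nu_t$ under $\mathbf x\mapsto\mathbf c^\top\mathbf x-\bar s$, and let $q$ be the variance of $\rho$.

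By Proposition 2, averaging $\rho_t$ over histories amounts to conditioning on $B_t^c$. On that event, $\widetilde{\mathbf x}$ is part of the message, and $\mathbf c^\top(\mathbf x-\widetilde{\mathbf x})$ is centered Gaussian with variance at most $\sigma^2\bar c$. For any variable $X$ and constant $b$, convexity gives $\mathbb Ee^{(X-\mathbb EX)^2/\varsigma^2}\le\mathbb Ee^{4(X-b)^2/\varsigma^2}$. Applying this under $\rho_t$ yields the first of the bounds
$$\mathbb E\int e^{s^2/\varsigma^2}d\rho\le\sqrt2,\qquad\mathbb Ee^{b\bar s}\le2e^{b^2\|\mathbf c\|^2/2}\quad(b\in\mathbb R).$$
The second follows from Jensen's inequality and $\mathbb P(B_t^c)\ge1/2$.

Call the history *good* if
$$\int e^{s^2/\varsigma^2}d\rho\le\epsilon^{-2}\quad\text{and}\quad|\bar s|\le(1+\sigma^2)\|\mathbf c\|L .$$
The other histories have probability $O(\epsilon^{1+\sigma^2})$. Since $\mathbb Ee^{q/\varsigma^2}\le\sqrt2$, Hölder's inequality shows that they contribute $O(\epsilon)$ to $\mathbb Eq$. So do the histories with $q<\epsilon$.

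Take a good history with $q\ge\epsilon$. By reflection, assume $\bar s\le0$. Since $4\sigma^2\|\mathbf c\|\le1/4$ and $(1-3\sigma^2)\|\mathbf c\|\ge1$, the interval $\bar s+[L-1,L]$ lies within distance $(1-3\sigma^2)\|\mathbf c\|L$ of the origin. The bounds on the slab therefore give condition (ii) of Lemma 1, with $\Gamma$ independent of $t$ and of the history. Its tail condition holds because $\nu_t$ is dominated by the prior and $|\bar s|\lesssim L$. Lemma 1 and Jensen's inequality yield
$$\mathbb E\operatorname{Var}_\rho(\mathbb E_\rho[s\mid\mathbf y^r])\gtrsim\epsilon L^{-5}\big((\mathbb Eq-C\epsilon)^+\big)^2. \tag{19}$$

*The recursion.* Define
$$\mathbf V_t=\mathbb E[(\mathbf x-\boldsymbol\mu_t)(\mathbf x-\boldsymbol\mu_t)^\top;B_t^c],\qquad W_t=\operatorname{tr}\mathbf V_t .$$
Then $\mathbb Eq\ge\mathbf c^\top\mathbf V_t\mathbf c$. Replacing $\boldsymbol\mu_{t+1}$ by any other $\mathcal H_{t+1}$-measurable estimate can only increase $\mathbf V_{t+1}$.

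On $B_{t+1}^c$, the message reveals whether $B_t$ occurred. If it did, use the estimate $\widetilde{\mathbf x}$. Otherwise, use the conditional mean of $\mathbf x$ given $\mathbf y_{t+1}^r$ under $\rho_t$. With (18), this gives, in every round,
$$\mathbf V_{t+1}\preceq\mathbf V_t-\mathbb P(B_t^c)\,\mathbb E\operatorname{Cov}_{\rho_t}\big(\mathbb E_{\rho_t}[\mathbf x\mid\mathbf y_{t+1}^r]\big)+\frac{C\epsilon L}t\,\mathbf I. \tag{20}$$
In a strong round, (19) bounds the trace of the subtracted matrix from below, up to the factor $1/(2\bar c)$.

Let $t'=t+\bar t+1$. Some strong round $\tau\in(t,t']$ satisfies $\mathbf c_\tau^\top\mathbf V_{t'}\mathbf c_\tau\ge\underline c\,W_{t'}/(\bar t+1)$. By (20), $\mathbf V_{\tau-1}\succeq\mathbf V_{t'}-C\epsilon\mathbf I$. Summing the traces of (20) over the window gives
$$W_{t'}\le W_t+C\epsilon^3L-C^{-1}\epsilon L^{-5}\big((W_{t'}-C\epsilon)^+\big)^2 .$$

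Put $b_t=M\epsilon_tL_t^5$, so that $b_t-b_{t'}\lesssim M\epsilon^3L^5$. If $W_t\le b_t$ and $W_{t'}>b_{t'}$ for a large $M$, the last display implies $M^2\epsilon^3L^5\lesssim M\epsilon^3L^5$, with a constant independent of $M$ and $t$. This is impossible for large $M$. Enlarging $M$ to cover one initial window, we obtain $W_t\le b_t$ by induction.

Finally, $\boldsymbol\mu_t$ is independent of $B_t$, and $\mathbb E\|\boldsymbol\mu_t\|^2\le2n$. By (18),
$$D_t\le W_t+\mathbb E[\|\mathbf x-\boldsymbol\mu_t\|^2;B_t]\lesssim\epsilon L^5+\epsilon L^3 .$$
Together with Theorem 1, this gives $\beta^\star=1/2$. ∎

### Proof of Lemma 2

By Jensen's inequality, $q$ is bounded, and every report has mean zero, variance at most $q$, and $\mathbb E_\pi e^{(u^j)^2/(2\gamma)}\le M$. Jensen's inequality also gives
$$\mathbb E_\pi\phi(\mathbf y-\mathbf v^i)\ge e^{-rq/2}\phi(\mathbf y). \tag{21}$$
Since $\phi(\mathbf y-\mathbf v^i)\le\phi(\mathbf 0)$, every nonnegative function $X$ of $(s,\mathbf v^i)$ satisfies $\mathbb E_\pi[X\mid\mathbf y^i=\mathbf y]\lesssim e^{\|\mathbf y\|^2/2}\mathbb E_\pi X$.

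Let $v$ be $s$ or a coordinate of $\mathbf v^i$. Taking $X=v^2$ and $X=e^{v^2/(2\gamma)}$ gives
$$\mathbb E_\pi[v^2\mid\mathbf y^i=\mathbf y]\le\min\big\{Cq\,e^{\|\mathbf y\|^2/2},\ \gamma\|\mathbf y\|^2+C\big\}. \tag{22}$$

(i) Stack the observations of all agents $i\neq r$ into $\mathbf Z$, and their noises into $\mathbf e$. By (22), the vector of all reports has norm at most $\sqrt\gamma\|\mathbf Z\|+C$. Each report enters only one observation. Hence, for $|s|\le M+1$,
$$(1-\sqrt\gamma)\|\mathbf Z\|\le\|\mathbf e\|+C. \tag{23}$$

By (3), the partial derivatives of $f_i$ are the conditional covariances of $s$ with the coordinates of $\mathbf v^i$. Put $\vartheta=\alpha/(2\delta_r)<(1-\sqrt\gamma)^2/2$. Interpolating between the two bounds in (22) gives
$$\|\nabla f_i(\mathbf y)\|\lesssim q^\vartheta e^{\vartheta\|\mathbf y\|^2/2}(1+\|\mathbf y\|^2).$$

Let $\dot{\mathbf v}$ be the derivative of $\mathbf v^r$ with respect to $s$, with the noises held fixed. By the chain rule, it is a sum of products along leaf-to-root paths, each with at least $\delta_r$ factors. Therefore
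$$\|\dot{\mathbf v}\|^2\lesssim q^\alpha e^{\vartheta\|\mathbf Z\|^2}(1+\|\mathbf Z\|)^{4r}.$$
By (23), the factor multiplying $q^\alpha$ is dominated by an integrable function of $\mathbf e$.

For smooth, compactly supported $\psi$, differentiate $\mathbb E_s\psi(\mathbf y^r)$ once through the likelihood and once with the noises fixed. Integrating by parts in $\mathbf e^r$ gives
$$\mathbb E_s[S\psi]=\mathbb E_s[\dot{\mathbf v}^\top\nabla\psi]=\mathbb E_s[(\dot{\mathbf v}^\top\mathbf e^r)\psi].$$
Thus $\mathbb E_s[S\mid\mathbf y^r]=\mathbb E_s[\dot{\mathbf v}^\top\mathbf e^r\mid\mathbf y^r]$, and $J(s)\le\mathbb E_s\|\dot{\mathbf v}\|^2\lesssim q^\alpha$ for $|s|\le M$.

(ii) All expectations are now under $\mathbb P_\pi$. Number the reports along the path as $u_1,\dots,u_{\delta_r}$, and put $u_0=s$. Then $u_{k+1}=\mathbb E[u_k\mid z]$, where $z=u_k+e$. We claim that
$$\mathbb Ee^{u_k^2/(2g_k)}\lesssim1,\qquad g_k=\gamma\big(1+(1-\sqrt\gamma)^2/4\big)^{-k}.$$

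Assume this for $k$. The argument for (22) gives $u_{k+1}^2\le g_kz^2+C$, whence
$$\tfrac14(z-u_{k+1})^2\ge\frac{(1-\sqrt\gamma)^2}{8g_k}\,u_{k+1}^2-C .$$
Since $(u_{k+1},z-u_{k+1})=\mathbb E[(u_k,e)\mid z]$, Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{u_{k+1}^2}{2g_k}+\frac{(z-u_{k+1})^2}4\Big)\le\mathbb E\exp\Big(\frac{u_k^2}{2g_k}+\frac{e^2}4\Big)\lesssim1 .$$
The two displays prove the claim for $k+1$.

Let $q_k=\mathbb Eu_k^2$, and let $u_k'$ be an independent copy of $u_k$. By (21) and $\mathbb Eu_k=0$,
$$q_{k+1}\lesssim\int\frac{(\mathbb E[u_k\phi(z-u_k)])^2}{\phi(z)}\,dz=\mathbb E\big[u_ku_k'(e^{u_ku_k'}-1)\big]\le\big(\mathbb E[u_k^2e^{u_k^2/2}]\big)^2 .$$
If $g_k<1/4$, Hölder's inequality gives
$$\mathbb E[u_k^2e^{u_k^2/2}]\le q_k^{1-2g_k}\big(\mathbb E[u_k^2e^{u_k^2/(4g_k)}]\big)^{2g_k}\lesssim q_k^{1-2g_k}.$$
In all cases, $q_{k+1}\le q_k$. Hence $q_{\delta_r}\lesssim q^{\alpha'}$, where $\alpha'=\prod_{k<\delta_r}\max\{1,2-4g_k\}$. Since the $g_k$ are summable, $\alpha'\ge2^{\delta_r}/C_\gamma$. Proposition 1(i) with $b=0$ gives $\int J\,d\pi\le q_{\delta_r}$. ∎

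### Proof of Theorem 3

Suppose that a policy has $D_t=O(t^{-b_0})$, and fix $0<b<b_0$. Fix also $\gamma'\in(\gamma,1)$ and $\lambda\in(\gamma/\gamma',1)$. Define
$$X_t=\operatorname{tr}\operatorname{Cov}(\mathbf x\mid\mathcal H_t),\qquad M_t=\mathbb E[e^{\lambda\|\mathbf x\|^2/2}\mid\mathcal H_t].$$
Both are nonnegative supermartingales. Let $\tau_0$ be the first $t\ge0$ with $X_t>A(t+1)^{-b}$ or $M_t>A$. The maximal inequality, applied to $X_t$ on dyadic blocks and to $M_t$, gives
$$\mathbb P(\tau_0<\infty)\lesssim A^{-1}\sum_{k\ge0}2^{-k(b_0-b)}.$$
Choose $A$ and $R$ so that $\mathbb P(\tau_0<\infty)$ and $\mathbb P(\|\mathbf x\|>R)$ are each at most $1/4$.

Consider a round with $\boldsymbol\xi^\top\mathbf c_t\ne0$, on the event $\{t\le\tau_0\}\in\mathcal H_{t-1}$. Its public belief has variance $O(t^{-b})$ and satisfies $\int e^{\lambda s^2/(2\gamma)}d\pi\le A$. Its mean is therefore bounded. After centering, it meets the hypothesis of Lemma 2 with parameter $\gamma'$ and a fixed $M$. We enlarge $M$ so that the centered signal is at most $M$ in absolute value whenever $\|\mathbf x\|\le R+1$.

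Let $\alpha$ be an exponent supplied by Lemma 2. Apply Proposition 1(ii) with $\tau=\min\{\tau_0,T\}$, $\widehat{\mathbf x}=\widehat{\mathbf x}_\tau$, and $a=2\sqrt{D_T}$. The probability on the left is at least $1/4$, and $\mathcal I\lesssim\sum_{t\le T}t^{-b\alpha}$. Hence
$$T^{b_0}\lesssim\sum_{t\le T}t^{-b\alpha}\qquad\text{for all }T,$$
which forces $b_0\le1-b\alpha$. Letting $b\uparrow b_0$ gives $b_0\le1/(1+\alpha)$.

On a general tree, let $\alpha\uparrow(1-\sqrt{\gamma'})^2\delta_r$ and then $\gamma'\downarrow\gamma$. On a path, use Lemma 2(ii) with $\gamma'=(1+\gamma)/2$. The lower bound $\beta^\star\ge\beta>2^{-\delta_r-1}$ is attained by full disclosure. ∎
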